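# A Short Proof of Duality in Linear Fractional Programming

Claude

*Autonomous unpublished manuscript*

*Summary:* Swarup's duality theorem concerns the maximum of $c'x/d'x$ subject to $Ax=b$, $x\ge 0$, the denominator being positive on the feasible set. It states that if this maximum is attained, then his dual program attains a minimum of the same value. The theorem is proved here by one short induction on the number of sign constraints. The only result quoted is that a vector orthogonal to the null space of a matrix lies in its row space.

*Zusammenfassung:* Der Dualitätssatz von Swarup für gebrochen-lineare Programme mit positivem Nenner, deren Maximum angenommen wird, wird durch eine kurze Induktion über die Vorzeichenbedingungen bewiesen. Benutzt wird nur elementare lineare Algebra.

## Introduction

Swarup [12] associated a fractional dual with a linear fractional program. His main result (Theorem 3 there and below) is that a primal optimum gives a dual optimum of equal value. His proof starts from a basis satisfying the optimality criterion of the fractional simplex method, which is taken from earlier papers. The difficulty lies in the existence of that basis. One needs an optimal vertex, and at a degenerate vertex a further argument, because a basis of that vertex may fail the criterion.

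The other standard route applies linear programming duality to the Charnes–Cooper transform [4], which leads to the linear dual of Chadha [3]; see [10]. The difficulty then lies in linear programming duality, which is usually derived from Farkas' lemma. That lemma has elementary proofs by closedness of cones [9], by least squares [6], by minimal infeasible systems [5; 11, Section 10], and by induction. The shortest known to me is Bartl's induction [1], formally verified in [8].

The proof below quotes none of these results. It rests on one observation: *replace a sign constraint by an equation; if its multiplier comes out negative, the constraint was not needed.* Bartl's induction first asks whether the constraint is needed. If it is, one chooses a vector showing this, normalises it, projects all the linear forms along it, and afterwards computes the missing multiplier and checks its sign. Admitting equations and obtaining the multiplier first removes all these steps. The price is the fact about row spaces mentioned in the summary.

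Several ingredients are borrowed. Theorem 1 and its proof are Swarup's. The statement of Theorem 2 is a form of Farkas' lemma. Passing from the ratio to $\lambda d'x-c'x$ is Dinkelbach's device [7]. Dropping a constraint or turning it into an equation is the deletion and contraction of oriented matroid theory [2], and also underlies [1] and [5]. Releasing a constraint with a negative multiplier is the usual rule of active set methods, as in [6]. I claim only the arrangement of these ideas into a shorter complete proof.

Vectors are real columns, a prime marks transposition, and inequalities between vectors are read componentwise. The $k$-th unit vector is $e_k$.

## The Fractional Program and its Dual

Let $A$ be an $m\times n$ matrix, $b$ an $m$-vector, and $c,d$ two $n$-vectors. Put
$$S=\{x: Ax=b,\ x\ge 0\},$$
and assume throughout, as in [12], that $d'x>0$ for all $x\in S$. We need no assumption on the rank of $A$, on degeneracy, or on the boundedness of $S$.

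**Primal problem (P–P):**
$$\text{Maximise } Z=\frac{c'x}{d'x}\quad\text{subject to } x\in S.$$

**Dual problem (D–P):**
$$\text{Minimise } W=\frac{b'u}{b'v}$$
over all $m$-vectors $u,v$ satisfying
$$(b'v)(A'u-c)-(b'u)(A'v-d)\ge 0, \tag{1}$$
$$b'v\ge 0,\qquad (b'u,\,b'v)\ne(0,0). \tag{2}$$

Following [12], we set $W=+\infty$ when $b'v=0$ and $b'u>0$.

**Theorem 1:**

*$Z\le W$ for every $x\in S$ and every pair $u,v$ feasible for (D–P).*

**Proof:**

Multiply (1) by $x'\ge0$. Since $x'A'=b'$, this gives
$$(b'u)(d'x)\ge (b'v)(c'x).$$
If $b'v>0$, divide by $(b'v)(d'x)$. If $b'v=0$, this inequality and (2) force $b'u>0$, so $W=+\infty$. ∎

**Theorem 2:**

*Let $A$ be any matrix with $n$ columns, $g$ an $n$-vector, and $J\subseteq\{1,\dots,n\}$. Suppose that*
$$g'z\ge 0\quad\text{whenever } Az=0 \text{ and } z_j\ge 0 \text{ for all } j\in J. \tag{3}$$
*Then, for some $y$, the vector $s=g+A'y$ is non-negative and vanishes outside $J$.*

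**Proof:**

We use induction on the size of $J$, for all matrices at once. If $J$ is empty, (3) applied to $z$ and $-z$ shows that $g$ is orthogonal to the null space of $A$. Hence $g=-A'y$ for some $y$.

Otherwise fix $k\in J$ and put $K=J\setminus\{k\}$. Statement (3) stays true if $z_k\ge0$ is replaced by $z_k=0$. So the induction hypothesis applies to $K$ and the matrix $A$ with the row $e_k'$ appended. It gives $y$ and a scalar $t$ such that $g+A'y+te_k$ is non-negative and vanishes outside $K$. Thus $s=g+A'y$ is as required, unless $s_k<0$.

If $s_k<0$, then (3) holds with $K$ in place of $J$. Indeed, let $Az=0$ and $z_j\ge0$ for $j\in K$. When $z_k\ge0$, (3) itself gives $g'z\ge0$. When $z_k<0$, every product $s_jz_j$ is non-negative, so $g'z=s'z\ge0$. The induction hypothesis for $K$ and $A$ now supplies the required vector. ∎

**Theorem 3 (Swarup's duality theorem):**

*Let $d'x>0$ on $S$, and let (P–P) attain its maximum $\lambda$. Then (D–P) is feasible and attains its minimum, and this minimum is $\lambda$.*

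**Proof:**

Let $\hat x$ be optimal, and put
$$g=\lambda d-c,\qquad J=\{j:\hat x_j=0\}.$$
As the denominator is positive, $g'x\ge0$ on $S$, and $g'\hat x=0$. If $Az=0$ and $z_j\ge0$ for $j\in J$, then $\hat x+\varepsilon z\in S$ for small $\varepsilon>0$, whence $g'z\ge0$. Theorem 2 therefore gives $s=g+A'y\ge0$ with $s'\hat x=0$. In particular
$$b'y=\hat x'A'y=\hat x'(s-g)=0.$$

We have $b\ne0$, since otherwise $S$ would contain $x=0$, where $d'x=0$. Take
$$v=\frac{b}{b'b},\qquad u=y+\lambda v. \tag{4}$$
Then $b'v=1$ and $b'u=\lambda$, so (2) holds and $W=\lambda$. The left side of (1) is
$$A'u-c-\lambda(A'v-d)=A'y+g=s\ge0.$$
Hence the pair $u,v$ is feasible. By Theorem 1 with $x=\hat x$, no feasible pair has $W<\lambda$. ∎

## Numerical Example

The following program has a degenerate optimum:
$$\text{Maximise } Z=\frac{2x_1+2x_2+x_3+3x_4}{x_1+2x_2+2x_3+x_4}$$
$$\text{subject to}\quad x_1+x_2+x_3+x_4=1,\qquad x_2+x_3-x_4=0,\qquad x\ge0.$$

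At $\hat x=(1,0,0,0)'$ we have $Z=2$. The vector $g=2d-c=(0,2,3,-1)'$ satisfies $g'x=x_2+2x_3\ge0$ on $S$. So $\hat x$ is optimal, $\lambda=2$ and $J=\{2,3,4\}$.

Take $k=2$ in the proof of Theorem 2. With the equation $z_2=0$ appended, an admissible choice is
$$y=(0,-3)',\qquad s=(0,-1,0,2)'.$$
Since $s_2<0$, the constraint $z_2\ge0$ can be dropped. For $K=\{3,4\}$ we get
$$y=(0,-2)',\qquad s=(0,0,1,1)'.$$
Now (4) gives $u=(2,-2)'$ and $v=(1,0)'$, with $W_{\min}=2=Z_{\max}$.

For comparison, columns 1 and 3 of $A$ form a basis $B$ for $\hat x$. The formulas $u'=c_B'B^{-1}$, $v'=d_B'B^{-1}$ of [12] give $u=(2,-1)'$ and $v=(1,1)'$. The left side of (1) is then $(0,-1,0,2)'$, so this pair is infeasible. A proof by bases must therefore show that a suitable basis can be chosen.

**Remark:**

Every proof of Theorem 3 also proves Farkas' lemma, even if $S$ is assumed bounded. Suppose that $h'x\le0$ whenever $Mx=0$ and $x\ge0$. Maximise $h'x/(x_0+x_1+\dots+x_n)$ subject to
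$$Mx=0,\qquad x_0+x_1+\dots+x_n=1,\qquad x_0\ge0,\quad x\ge0.$$
The maximum is $0$, attained at $x_0=1$, $x=0$. Theorem 3 gives a feasible pair with $b'v>0$ and $b'u=0$. The last component of $u$ is thus zero, and by (1) the other components form a vector $w$ with $M'w\ge h$. This is Farkas' lemma. To quote that lemma, or linear programming duality, would therefore be to assume the substance of the theorem, which is why Theorem 2 is proved in full.

## Conclusion

Whenever the denominator is positive on the feasible set and the primal maximum is attained, Swarup's dual attains the same value. The proof starts from an arbitrary optimal point. It uses no simplex basis, pivoting rule, Charnes–Cooper transformation, separation theorem or compactness argument.
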